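\documentclass[a4paper,USenglish]{lipics-v2016}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rav}{R_{\mathsf{av}}}

\title{Phase Transitions of the Robot Routing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the robot routing problem, rewards accumulate at the nodes of a finite directed graph, each reward survives a time step with probability $\gamma$, and a robot maximizes the long-run average reward that it collects. We ask how the optimal route depends on $\gamma$. We assume that the reward rates are non-negative rationals and that $\gamma\in(0,1)$ is the same at all nodes. A \emph{transition} is a value of $\gamma$ that has no neighborhood on which a single periodic route is optimal.

Four nodes already allow infinitely many transitions. Nevertheless, every transition is an algebraic number, so a devil's staircase never occurs. We determine, up to a constant factor, how deeply transitions can accumulate. On $n$ nodes the $n$-th derived set of the set of transitions is empty, and some instances need $\Omega(n)$ derivations. With unit reward rates, some instances need $\Omega(\sqrt n)$. We also show that it is decidable whether a given periodic route is optimal throughout a closed subinterval of $(0,1)$ with rational endpoints.
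\end{abstract}

\section{Introduction}

The parameters of a planning problem are seldom known exactly, so one wants to know where an optimal plan stops being optimal. For the discount factor of a finite Markov decision process the answer is classical: the interval $(0,1)$ splits into finitely many intervals, on each of which one policy is optimal~\cite{Blackwell,Smallwood}.

The \emph{robot routing problem} of Dimitrova, Gavran, Majumdar, Prabhu and Soudjani~\cite{DGMPS} uses discounting differently. Each node of a graph generates rewards at a fixed expected rate. A reward survives each step with probability $\gamma$, and a robot collects the surviving rewards at the node it visits. Every reward is thus discounted from its own time of birth, while the objective is a long-run average.

Think of a shuttle that serves stops at which passengers give up after a while. If passengers are impatient, a detour to a remote stop does not pay. If they are slightly more patient, it pays only when the stop has had a long time to fill up. So the optimal timetable may change again and again as $\gamma$ approaches a threshold. With several such stops, the thresholds themselves might accumulate. How complicated can the set of these \emph{transitions} be? To our knowledge this question has not been asked before.

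We show that the set is always countable, that its accumulation points can be nested to any finite depth, and that the largest depth on $n$ nodes is $\Theta(n)$. The upper bound rests on two facts. The optimal cost cannot oscillate around a rational polynomial, and, as a result, the least number of nodes on an optimal route drops whenever transitions converge. For the lower bound we build graphs in which the competition between a route and a rare detour reproduces itself on longer and longer time scales.

\subparagraph*{Related work}
The closest work is~\cite{DGMPS}. It proves NP-hardness, approximates the value for a fixed $\gamma$ by a truncation that we also use, and describes three phases for one four-node graph. Example~\ref{ex:four} corrects that description: the graph has infinitely many phases. Kla\v{s}ka et al.~\cite{KKMR} obtain optimal periodic schedules and PSPACE-hardness when payoffs are eventually affine in the time since the last visit, which geometric decay is not. On a complete graph with self-loops, robot routing is a case of recharging bandits~\cite{KI}; the geometric case is studied from the viewpoint of learning in~\cite{PT}. These works treat the payoff functions as fixed.

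Infinite phase diagrams are familiar in statistical mechanics and ergodic optimization. Convex repulsion between all pairs of particles produces a devil's staircase~\cite{BB}, and so does a trigonometric family of potentials for the doubling map~\cite{Bousch}. In both cases there are uncountably many transitions. Contreras~\cite{Contreras} shows that generic Lipschitz potentials over expanding maps have periodic optimizers, but this says nothing about a prescribed one-parameter family. Infinite sequences of periodic phases appear in the work of Fisher and Selke~\cite{FS}. Our lower bound borrows the viewpoint of interacting domain walls from Fisher and Szpilka~\cite{FSz}. Our pumping argument, an induction on the number of distinct letters, is in the spirit of the theory of limitedness for distance automata~\cite{Hashiguchi}.

\subparagraph*{Contributions}
For the limit-average problem with non-negative rational rates and a common discount factor $\gamma\in(0,1)$, we prove the following.
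\begin{itemize}
\item All transitions are algebraic, and on $n$ nodes the set of transitions has Cantor--Bendixson height at most $n$ (Theorem~\ref{thm:upper}).
\item Height at least $r$ is attained with $O(r)$ nodes and integer rates, and with $O(r^2)$ nodes and unit rates (Theorem~\ref{thm:lower}).
\item Optimality of a periodic route on a compact rational subinterval of $(0,1)$ has a finite certificate and is decidable (Corollary~\ref{cor:robust}).
\end{itemize}
One step of the proof, Proposition~\ref{prop:exact}, also shows that finite memory suffices for each common discount factor. Sufficiency of finite memory was left open in~\cite{DGMPS}.

\section{Problem Formulation}

\subparagraph*{Tours and costs}
Fix a directed graph $G=(V,E)$ with $n$ nodes and rates $\lambda:V\to\mathbb Q_{\ge0}$, and put $\Lambda=\sum_v\lambda(v)$. We assume that $G$ has a cycle and that every node is reachable from the initial node. A visit to $v$ made $g$ steps after the previous one collects the expected reward $\lambda(v)(1-\gamma^g)/(1-\gamma)$. Let $\Rav(\gamma)$ be the supremum, over infinite paths, of the lower limit of the average reward. We work with the \emph{optimal cost}
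\[
C(\gamma)=1-(1-\gamma)\Rav(\gamma).
\]

A \emph{tour} is a non-empty closed walk, written as a cyclic word $w=w_1\cdots w_{|w|}$. A \emph{gap} of $w$ is a pair of successive visits to the same node in the periodic repetition of $w$, counted once per period. Let $g_t$ be the length of the gap that ends at position $t$. The \emph{cost} of this gap is $\lambda(w_t)\gamma^{g_t}$, and the \emph{cost polynomial} of $w$ is
\[
c_w(\gamma)=\frac1{|w|}\sum_{t=1}^{|w|}\bigl(1-\lambda(w_t)+\lambda(w_t)\gamma^{g_t}\bigr)\in\mathbb Q[\gamma].
\]
Repeating $w$ forever earns the average reward $(1-c_w(\gamma))/(1-\gamma)$. The \emph{excess} of $w$ at $\gamma$ is $e(w)=|w|(c_w(\gamma)-C(\gamma))\ge0$, and $w$ is \emph{optimal} at $\gamma$ if $e(w)=0$.

\subparagraph*{Truncation}
Let $c_w^K$ be obtained from $c_w$ by omitting the costs of the gaps longer than $K$, and let $C_K=\inf_w c^K_w$. Following~\cite{DGMPS}, augment the current node with the time since the last visit to each node, merging all values above $K$. The resulting graph has at most $M_K=n(K+1)^n$ nodes, and its node weights give the truncated costs. Its closed walks project to tours, and every tour lifts to a closed walk. Call a tour \emph{$K$-short} if its length is at most $M_K$. Decomposing walks of the augmented graph into simple cycles shows that $C_K$ is the minimum of the finitely many polynomials $c^K_w$ with $w$ $K$-short, and that
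\[
C_K\le C_{K+1}\le C\le\inf_w c_w\le C_K+\Lambda\gamma^K .
\]
Hence $C=\inf_w c_w$, and $C$ is continuous on $(0,1)$. From now on we use only this description of $C$. Our statements therefore apply to any graph with a cycle, regardless of reachability.

\subparagraph*{Problem statement}
We study the following set.

\begin{definition}
A number $\gamma\in(0,1)$ is a \emph{transition} if no tour is optimal throughout a neighborhood of $\gamma$. Let $\T=\T^{(0)}$ be the set of transitions, which is closed in $(0,1)$. Let $\T^{(k+1)}$ be the set of accumulation points of $\T^{(k)}$ in $(0,1)$. The \emph{height} of the instance is the least $k$ with $\T^{(k)}=\emptyset$.
\end{definition}

The transitions are exactly the points at which $\Rav$ is not real analytic. Indeed, optimal tours exist by Proposition~\ref{prop:exact}, and there are countably many tours. So if $C$ is analytic on an interval, it agrees with some $c_w$ at uncountably many points of that interval, and hence on all of it.

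\begin{example}\label{ex:four}
Take the running example of~\cite{DGMPS}: two directed cycles $\mathsf{abc}$ and $\mathsf{ad}$ with the common node $\mathsf a$, and $\lambda\equiv1$. The tour $\mathsf{abc}$ has cost $\gamma^3$, and $(\mathsf{abc})^k\mathsf{ad}$ has cost
\begin{equation}\label{eq:four}
\gamma^3+\frac{\gamma^2\,(1-4\gamma+2\gamma^3+\gamma^{3k})}{3k+2}.
\end{equation}
Let $\gamma_\infty\approx0.258652$ be the root of $1-4\gamma+2\gamma^3$ in $(0,1/2)$. The tour $\mathsf{abc}$ is optimal on $(0,\gamma_\infty]$. For \emph{every} $k\ge1$ the tour $(\mathsf{abc})^k\mathsf{ad}$ is optimal on some open interval, and transitions accumulate at $\gamma_\infty$ from above. The memory needed for optimality on this graph is therefore unbounded as $\gamma$ varies. Appendix~\ref{app:four} proves these claims.

Example~2 of~\cite{DGMPS} omits the narrow phases with $k\ge3$. For instance, it lists $\mathsf{abc}$ as optimal at $\gamma=0.2587$. There $1-4\gamma+2\gamma^3<-10^{-4}$ and $\gamma^9<10^{-5}$, so $k=3$ is strictly better.
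\end{example}

\section{Upper Bound: The Structure of $\T$}

This section proves the following theorem.

\begin{theorem}\label{thm:upper}
Consider a graph with $n$ nodes, non-negative rational rates and a common discount factor.
\begin{enumerate}
\item Every transition is algebraic. In particular, $\T$ is countable.
\item $\T^{(n)}=\emptyset$.
\end{enumerate}
\end{theorem}

\subsection{Exactness of the Truncation}

In this subsection $\gamma$ is fixed. Suppose that a rotation of the tour $w$ is $zu$, with $z$ and $u$ non-empty. We call $u$ a \emph{loop} of $w$ if every node of $u$ also occurs in $z$, and its last occurrences in $z$ and in $u$ are equally far from the ends of these two words. In particular, $z$ and $u$ end in the same node. So $u$ and all $zu^k$ with $k\ge0$ are tours.

For a node $x$ of $z$, let $h_x$ be the length of the gap of $x$ that wraps around the end of the tour $z$. The gaps of $zu^k$ consist of $k$ copies of the gaps of $u$ together with the gaps of $z$, except that $h_x$ grows by $k|u|$ when $x$ does not occur in $u$. Thus
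\begin{equation}\label{eq:pump}
e(zu^k)=e(z)+k\,e(u)-\sum_{x\text{ in }z,\text{ not in }u}\lambda(x)\bigl(\gamma^{h_x}-\gamma^{h_x+k|u|}\bigr).
\end{equation}

\begin{lemma}\label{lem:loop}
There are $L\in\mathbb N$ and $\delta>0$ with the following property. If $e(w)<\delta$, then every cyclic factor $F$ of $w$ with $L\le|F|\le|w|$ contains a loop $u$ of $w$ with $e(u)=0$.
\end{lemma}
\begin{proof}
By induction on $s$, we find $L_s$ and $\delta_s$ that work for all $F$ with at most $s$ distinct nodes. The case $s=0$ is vacuous with $L_0=\delta_0=1$.

For $s\ge1$ put $\ell=L_{s-1}$. Choose $L_s\ge\ell+n^\ell$ and $0<\delta_s\le\delta_{s-1}$ so that $\delta_s+\Lambda\gamma^{L_s-n^\ell}$ is smaller than every positive excess of a tour of length at most $n^\ell$. There are only finitely many such tours, so this is possible.

If some window of $\ell$ consecutive letters of $F$ misses a node of $F$, the induction hypothesis applies to that window. Otherwise, take two equal windows ending at positions $i<j\le i+n^\ell$ of $F$, and let $u$ consist of the letters $i+1,\dots,j$. For each node of $F$, the time since its last visit is the same at $i$ and at $j$. Hence every node of $F$ occurs in $u$, and $u$ is a loop, say $w=zu$. A node $x$ of $z$ that is not in $u$ is not in $F$, so $h_x\ge|F|-|u|$. Since $e(z)\ge0$, equation~\eqref{eq:pump} with $k=1$ gives
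\[
e(u)\le e(w)+\Lambda\gamma^{L_s-n^\ell}.
\]
By our choice of constants, $e(u)=0$.
\end{proof}

\begin{lemma}\label{lem:long}
If $e(w)<\delta$, then $e(w)$ is at least the total cost of any set $\mathcal M$ of gaps of $w$ that are longer than $L$.
\end{lemma}
\begin{proof}
We use induction on $|\mathcal M|$, for all $w$ simultaneously. The empty case is $e(w)\ge0$. Otherwise choose a gap in $\mathcal M$, say of the node $x$. By Lemma~\ref{lem:loop}, its interior contains a loop $u$ with $e(u)=0$. Write $w=zu$, and put $w'=zu^k$ with $k\ge1$.

Every gap of $w$ persists in $w'$ and does not get shorter. Let $\mathcal M'$ be the image of $\mathcal M$. By~\eqref{eq:pump}, $e(w)-e(w')$ is the total decrease in the costs of the persisting gaps. Hence $e(w')<\delta$ and
\[
e(w)-\operatorname{cost}(\mathcal M)\ \ge\ e(w')-\operatorname{cost}(\mathcal M').
\]
The chosen gap has length at least $k$ in $w'$, because $x$ does not occur in $u$. Applying the induction hypothesis to the other gaps of $\mathcal M'$ shows that the right-hand side is at least $-\lambda(x)\gamma^k$. Let $k\to\infty$.
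\end{proof}

\begin{proposition}\label{prop:exact}
At every $\gamma\in(0,1)$ there is an optimal tour. Moreover, for all sufficiently large $K$, depending on $\gamma$:
\begin{enumerate}
\item $C_K(\gamma)=C(\gamma)$.
\item If every optimal tour visits all nodes of $G$, then no $K$-short tour $w$ with $c^K_w(\gamma)=C(\gamma)$ has a gap longer than $K$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $M_K$ is polynomial in $K$, all large $K$ satisfy $K\ge L$ and $M_K\Lambda\gamma^K<\delta$. Let $w$ be any $K$-short tour attaining $C_K(\gamma)$. Then $c^K_w(\gamma)\le C(\gamma)$, so $e(w)\le M_K\Lambda\gamma^K<\delta$. Lemma~\ref{lem:long}, applied to the gaps longer than $K$, gives $c^K_w(\gamma)\ge C(\gamma)$. This proves the first item.

If $w$ has no gap longer than $K$, then $w$ is optimal. If it has one, Lemma~\ref{lem:loop} yields an optimal tour that misses the node of this gap. This proves existence and the second item.
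\end{proof}

\subsection{Absence of Oscillation}

The required $K$ need not be locally bounded in $\gamma$, as Example~\ref{ex:four} shows. We can still compare $C$ with a fixed polynomial. A statement holds \emph{on side $\sigma\in\{1,-1\}$ of $\zeta$} if it holds at $\zeta+\sigma\epsilon$ for all sufficiently small $\epsilon>0$.

\begin{lemma}\label{lem:side}
Let $p\in\mathbb Q[\gamma]$, $\zeta\in(0,1)$ and $\sigma\in\{1,-1\}$. Either there is a $K$ such that $C_K\ge p$ on side $\sigma$ of $\zeta$, or $C<p$ on side $\sigma$ of $\zeta$.
\end{lemma}
\begin{proof}
Choose $K_0$ with $C_{K_0}(\zeta)=C(\zeta)$. If $C(\zeta)\ne p(\zeta)$, the claim follows from continuity. So let $C(\zeta)=p(\zeta)$, and suppose that the first alternative fails. Then for each $K\ge K_0$ there is a $K$-short tour $w$ for which $q_K=c^K_w-p$ is negative on side $\sigma$. It follows that
\[
p(\zeta)=C_{K_0}(\zeta)\le c_w^{K_0}(\zeta)\le c^K_w(\zeta)\le p(\zeta).
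\]
The polynomial $c^K_w-c^{K_0}_w$ has non-negative coefficients and vanishes at $\zeta$, so it is zero. Consequently the degree of $q_K$ is at most $d=\max(K_0,\deg p)$, \emph{independently of $K$}. Its coefficients are also bounded independently of $K$, and they have a common denominator of size $O(M_K)$. Since $q_K\neq0$ and $q_K(\zeta)=0$, the number $\zeta$ is algebraic, say of degree $m$.

We use Liouville's inequality: if $f\in\mathbb Z[\gamma]$ has degree at most $d$ and coefficients bounded by $H$ in absolute value, then $f(\zeta)=0$ or $|f(\zeta)|\ge c_0H^{1-m}$, where $c_0>0$ depends only on $\zeta$ and $d$. (Multiply $f(\zeta)$ by a fixed integer to obtain an algebraic integer, and take its norm.) Applied to the derivatives of $q_K$, it gives a constant $\theta$ such that, for large $K$, every non-zero Taylor coefficient of $q_K$ at $\zeta$ has absolute value at least $K^{-\theta}$. The lowest non-zero term of $q_K(\zeta+\sigma\epsilon)$ is negative. So for some $j\le d$,
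\[
q_K(\zeta+\sigma\epsilon)\le-K^{-\theta}\epsilon^j+O(\epsilon^{j+1}),
\]
with an implied constant independent of $K$. Now put $\gamma=\zeta+\sigma\epsilon$ and $K=\lceil(\ln\epsilon)^2\rceil$. For all small $\epsilon$,
\[
C(\gamma)-p(\gamma)\le q_K(\gamma)+\Lambda\gamma^K\le-\tfrac12K^{-\theta}\epsilon^d+\Lambda\gamma^K<0,
\]
because $\gamma^K$ tends to zero faster than every power of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(1) Let $\zeta$ be transcendental, let $u$ be any tour that is optimal at $\zeta$, and choose $K$ with $C_K(\zeta)=C(\zeta)$. Every $K$-short tour $w$ has $c_w^K(\zeta)\ge c_u(\zeta)$, and equality forces $c^K_w=c_u$ as polynomials. Hence $c_u\le C_K\le C\le c_u$ near $\zeta$, so $u$ is optimal on a neighborhood of $\zeta$.

(2) Let $s(\gamma)\in\{1,\dots,n\}$ be the least number of distinct nodes on a tour that is optimal at $\gamma$. We claim:
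\begin{equation}\label{eq:drop}
\text{every transition $\gamma\neq\zeta$ sufficiently close to $\zeta$ satisfies }s(\gamma)>s(\zeta).
\end{equation}
For $S\subseteq V$, let $C^S$ be the optimal cost of the induced subgraph $G[S]$, with $C^S=\infty$ if $G[S]$ is acyclic. Put $\widehat C=\min_{|S|\le s(\zeta)}C^S$. By continuity, only the sets with $C^S(\zeta)=C(\zeta)$ affect this minimum near $\zeta$.

Fix such a set $S$. By the minimality of $s(\zeta)$, every optimal tour of $G[S]$ at $\zeta$ visits all of $S$. Apply Proposition~\ref{prop:exact} to $G[S]$ with a large $K$. The $K$-short tours attaining $C^S_K(\zeta)$ satisfy $c^K_w=c_w$, and near $\zeta$ their minimum is $C^S_K$. Since $C^S_K\le C^S\le c_w$, that minimum is also $C^S$.

Thus $\widehat C$ is a minimum of finitely many cost polynomials near $\zeta$. On each side of $\zeta$ it equals a single $c_u$. Apply Lemma~\ref{lem:side} with $p=c_u$. In the first alternative, $u$ is optimal on that side, which therefore has no transitions close to $\zeta$. In the second, $C<\widehat C$ on that side, and so $s(\gamma)>s(\zeta)$. This proves~\eqref{eq:drop}.

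By~\eqref{eq:drop} and induction on $k$, every $\zeta\in\T^{(k)}$ has $s(\zeta)\le n-k$. Hence $\T^{(n)}=\emptyset$.
\end{proof}

\subsection{Optimality on an Interval}

\begin{corollary}\label{cor:robust}
Let $u$ be a tour, and let $J\subset(0,1)$ be a compact interval with rational endpoints. The set of $\gamma\in J$ at which $u$ is optimal is a finite union of closed, possibly degenerate, intervals with algebraic endpoints. It equals $J$ if and only if $C_K\ge c_u$ on $J$ for some $K$. Whether it equals $J$ is decidable from $G$, $\lambda$, $u$ and $J$.
\end{corollary}
\begin{proof}
The set is closed. By Lemma~\ref{lem:side}, membership is constant on each side of each point, so compactness gives finitely many intervals. The proof of Theorem~\ref{thm:upper}(1) rules out transcendental endpoints.

If $u$ is optimal on $J$, then Lemma~\ref{lem:side} and Proposition~\ref{prop:exact} give each point of $J$ a relative neighborhood on which some $C_K$ is at least $c_u$. By compactness and monotonicity, one $K$ works on all of $J$. The converse follows from $C_K\le C\le c_u$.

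For a given $K$, the certificate consists of finitely many inequalities between rational univariate polynomials on $J$, which can be checked. Search in parallel for a certificate, and for a tour $w$ and a rational $\gamma\in J$ with $c_w(\gamma)<c_u(\gamma)$. Exactly one search succeeds.
\end{proof}

\section{Lower Bound: Nested Accumulation in $\T$}\label{sec:lower}

We now show that the bound on the height is tight up to a constant factor.

\begin{theorem}\label{thm:lower}
For every $r\ge2$ there are strongly connected instances of height at least $r$
\begin{enumerate}
\item with $O(r^2)$ nodes and $\lambda\equiv1$;
\item with $O(r)$ nodes and non-negative integer rates of size $O(r)$.
\end{enumerate}
\end{theorem}

The robot will circle on a core cycle and occasionally make an excursion of one of $r$ types. Any one type, used alone, is as good as any other. When the best spacing between excursions is about to change, it becomes profitable to alternate long runs of type $1$ with long runs of a higher type. The runs of higher type then play the role of excursions, and the argument repeats.

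\subsection{The Graph}

Put $W=16r+1000$, $a=W+4$ and $b=W+1$. For $1\le i\le r+1$ put $W_i=W-8(i-1)$, so that $W_i\ge W/2$. Until the proof of Theorem~\ref{thm:lower}(2), all rates are $1$.

There is a \emph{hub} $h$ on a directed \emph{core} cycle of length $a$. For each $i\in\{1,\dots,r\}$ there are two directed $4$-cycles $R_i,R_i'$ and a directed path $Q_i$ with $W_{i+1}$ nodes. The nodes of $R_i$, $R_i'$ and $Q_i$ have \emph{level} $i$. All these parts are disjoint. Number each $4$-cycle by $\mathbb Z/4\mathbb Z$, and write $R[s]$ for the traversal $s,s+1,s+2,s+3$ of $R$. Define the words
\[
P_i^0=R_i[0]R_i'[0],\qquad P_i^1=R_i[1]R_i'[2],\qquad P_i^2=R_i[2]R_i'[1],
\]
\[
Z_j=P_1^2\cdots P_{j-2}^2\,P_{j-1}^1\,P_j^0\,Q_j\qquad(1\le j\le r),
\]
so that $Z_1=P_1^0Q_1$ and $Z_2=P_1^1P_2^0Q_2$. Add the edges needed to make each $hZ_jh$ a walk. We call $hZ_j$ an \emph{excursion of type $j$}. It has length $b$, and for $i\le j$ it contains exactly $W_i$ nodes of level at least $i$. The \emph{time} of an excursion is the time of its initial visit to $h$.

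\subparagraph*{Interaction of excursions}
Suppose that a traversal $R[s']$ is followed, $t$ steps after its start, by $R[s'+s]$, where $0\le s\le3$. Then $4-s$ nodes have gap $t-s$ and $s$ nodes have gap $t+4-s$. The total cost is $x_s\gamma^t$, where $x_s=(4-s)\gamma^{-s}+s\gamma^{4-s}$. Put $U=x_1+x_2$ and $D=x_2+x_3$.

We work on the open interval $I=\{\gamma:2W+3<\gamma^{-3}<2W+4\}$. On $I$ we have $\gamma^{-1}>12$ and
\begin{equation}\label{eq:est}
1<U<3\gamma^{-2}<W/2-1,\qquad 2W<x_3<D<3W,\qquad\gamma^a<1/(4W).
\end{equation}
Consider excursions of types $j,j'\ge i$, in this order and $t$ steps apart, with no visit to a node of level at least $i$ between them. The gaps of their common nodes of level at least $i$ cost $\xi(j,j')\gamma^t$ in total, where
\begin{equation}\label{eq:xi}
\xi(j,j')\ \begin{cases}
=W_i&\text{if }j=j',\\
=U&\text{if }i=j<j',\\
=D&\text{if }j>j'=i,\\
>W_i&\text{if }j\ne j'\text{ and }j,j'>i.
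\end{cases}
\end{equation}
In the second and third cases, the common nodes are those of $R_i$ and $R_i'$. In the last case, one excursion uses $P^1$ and the other uses $P^2$ at level $\min(j,j')-1\ge i$. One of the two cycles of that level is then rotated by $3$, so $\xi\ge x_3$.

\subsection{A Self-Reproducing Family of Tours}

The following definition is our induction hypothesis.

\begin{definition}\label{def:system}
A \emph{system of level $i$} consists of a \emph{filler} word $Y$ of length $A\ge a$, \emph{event} words $X_{j,m}$ of types $j\in\{i,\dots,r\}$ and sizes $m\ge1$, integers $\alpha$ and $\beta\ge b$, polynomials $p$ and $\Delta$, and a \emph{threshold} $\zeta\in I$. Put $\kappa=W_i$. A \emph{schedule} is a tour $\prod_kX_{j_k,m_k}Y^{f_k}$ with at least one factor and all $f_k\ge1$. We require the following.
\begin{description}
\item[(S1)] The filler and the events are concatenations of core cycles and excursions. The filler has no excursion of type at least $i$. The event $X_{j,m}$ has at least one such excursion, and all of them have type $j$. The time from the first to the last of them, its \emph{span}, is $\alpha+Am$. In $X_{j,m}Y^fX_{j',m'}$, the time from the last one in the first event to the first one in the second event, the \emph{pause}, is $\beta+Af$.
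\item[(S2)] Every schedule $w$ satisfies
\[
|w|(c_w-p)=\sum_k\bigl(\Delta+\kappa\gamma^{\beta+Am_k}\bigr)+\Gamma(w).
\]
Here $\Gamma(w)$ is the total cost of those gaps of nodes of level at least $i$ that join different events in the periodic repetition of $w$.
\item[(S3)] The polynomial $\Delta$ changes sign at $\zeta$. Every optimal tour at $\zeta$ has cost polynomial $p$. For $\gamma$ near $\zeta$, every optimal tour has cost polynomial $p$ or is a schedule.
\end{description}
At level $1$ we make one exception: there is a single event of each type, its span is $0$, and $\kappa=0$. Sizes, and all conditions on sizes, are then ignored.
\end{definition}

The threshold of a system is a transition. Indeed, for $w=X_{i,m}Y^m$ the right-hand side of (S2) is $\Delta+(\kappa+W_i)\gamma^{\beta+Am}$. Taking $m$ large shows that $C<p$ wherever $\Delta<0$. By (S3), no tour is optimal both at $\zeta$ and at those points.

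\begin{lemma}\label{lem:base}
There is a system of level $1$.
\end{lemma}

Its filler is the core cycle, and its events are the excursions. The verification is in Appendix~\ref{app:base}.

\begin{lemma}\label{lem:step}
Let $i<r$. The threshold $\zeta$ of any system of level $i$ is an accumulation point of thresholds of systems of level $i+1$.
\end{lemma}
\begin{proof}
\emph{The new threshold.}
For a large integer $N$, put $\tau=\beta+AN$ and $B_j=X_{j,N}Y^N$. The length of a schedule is the sum of its spans and pauses. So all $B_j$ have the same length $A'$, which grows linearly in $N$. By (S2) they also have the same cost polynomial $p'=p-\mu$, where
\begin{equation}\label{eq:mu}
\Delta+(\kappa+W_i)\gamma^\tau+\mu A'=0 .
\end{equation}
Define the polynomial
\[
\Delta'=(U+D\gamma^A-2W_i)\gamma^\tau+\mu A .
\]
At $\zeta$ we have $\mu<0$, and so $\Delta'<0$ by~\eqref{eq:est}. Fix a point $\gamma_1\in I$ with $\Delta(\gamma_1)<0$, as close to $\zeta$ as desired. At $\gamma_1$, the quantity $\mu$ is positive of order $1/N$, whereas $\gamma_1^\tau$ is exponentially small. So $\Delta'(\gamma_1)>0$ for large $N$.

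Fix such an $N$, and a point $\zeta'$ strictly between $\zeta$ and $\gamma_1$ at which $\Delta'$ changes sign. At $\gamma=\zeta'$ put $\rho=\gamma^A$ and $\theta=\mu A/\gamma^\tau$. By~\eqref{eq:est},
\begin{equation}\label{eq:theta}
\theta=2W_i-U-D\rho\in(W_i,2W_i).
\end{equation}
In particular $p'<p$ near $\zeta'$. We may take $\gamma_1$ so close to $\zeta$ that the last part of (S3) applies around $\zeta'$. Then every optimal tour near $\zeta'$ is a schedule.

\smallskip\noindent\emph{Local terms.}
Let
\[
\Phi(x,t)=x\gamma^{\tau+At}+\mu At-W_i\gamma^\tau .
\]
Put $\varphi(i)=0$, and $\varphi(j)=(U-W_i)\gamma^\tau$ for $j>i$. For a schedule $w$, let $\Gamma^*(w)\ge0$ be the part of $\Gamma(w)$ due to gaps that skip at least one event. The remaining gaps join consecutive events and are described by~\eqref{eq:xi}. Add $\mu|w|$ to (S2), and subtract~\eqref{eq:mu} once for each event. This gives
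\begin{equation}\label{eq:local}
|w|(c_w-p')=\sum_k\psi_k+\Gamma^*(w),
\end{equation}
where
\[
\psi_k=\Phi(W_i,m_k-N)+\Phi\bigl(\xi(j_k,j_{k+1}),f_k-N\bigr)+\varphi(j_k)-\varphi(j_{k+1}).
\]
Indices are cyclic, so the $\varphi$ terms cancel in the sum. At level $1$ the first term of $\psi_k$ is absent.

At $\zeta'$ we have $\Phi(x,t)/\gamma^\tau=x\rho^t+\theta t-W_i$, which is strictly convex in $t$. We locate its minimum over the integers using~\eqref{eq:est} and~\eqref{eq:theta}.
\begin{itemize}
\item For $x\in\{U,W_i\}$ the unique minimizer is $t=0$, since $x\rho+\theta>x$ and $x/\rho-\theta>x$.
\item For $x=D$ it is $t=1$, since $D\rho+\theta=2W_i-U$ is smaller than both $D$ and $2\theta$.
\item For $x>W_i$ and every $t$, we have $\Phi(x,t)>\Phi(W_i,t)\ge0$.
\end{itemize}
Call the index $k$ \emph{good} if $m_k=N$ and one of the following holds:
\[
j_k=j_{k+1},\ f_k=N;\qquad i=j_k<j_{k+1},\ f_k=N;\qquad j_k>j_{k+1}=i,\ f_k=N+1 .
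\]
In these three cases $\psi_k$ is identically $0$, $0$ and $\Delta'$, respectively. By the list above, every other index has $\psi_k>0$ at $\zeta'$. Since $\mu(\zeta')>0$, the term $\psi_k$ tends to infinity with $m_k$ or $f_k$, uniformly near $\zeta'$. Hence there is an $\eta>0$ such that, on some neighborhood of $\zeta'$, every index that is not good has $\psi_k\ge\eta$.

\smallskip\noindent\emph{Optimal tours at $\zeta'$.}
All terms of~\eqref{eq:local} are non-negative at $\zeta'$, so $C(\zeta')=p'(\zeta')$. An optimal schedule therefore has only good indices and has $\Gamma^*=0$. If its types were not all equal, both $i$ and a higher type would occur. A gap of a node of $Q_i$ would then skip an event, giving $\Gamma^*>0$. So an optimal schedule is a power of some $B_j$, and its cost polynomial is $p'$.

\smallskip\noindent\emph{Optimal tours near $\zeta'$.}
Let $w$ be an optimal schedule at a point $\gamma$ near $\zeta'$, and suppose that its index $k$ is not good. Replacing $w$ by $ww$, we may assume that it has at least two events. Form $w'$ by replacing the $k$-th factor with three groups of $L$ factors each, of types $j_k$, $i$ and $j_{k+1}$. Choose their sizes and fillers so that all new indices are good. The new terms sum to at most $|\Delta'|$, the other terms are unchanged, and the length grows by at most $3LA'+A$.

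A gap counted in $\Gamma^*(w')$ skips a maximal run of events that miss its node. If this run meets one of the three groups, it contains the whole group. There are at most three such gaps per node, each of length at least $L$. Every other gap counted in $\Gamma^*(w')$ is also counted in $\Gamma^*(w)$, with the same length. As $e(w)=0$, equation~\eqref{eq:local} yields
\[
e(w')\le-\eta+|\Delta'|+3n\gamma^L+(p'-C)(3LA'+A).
\]
Choose $L$ so that $3n\gamma^L<\eta/2$ on $I$. Both $\Delta'$ and $p'-C$ are continuous and vanish at $\zeta'$. So the right-hand side is negative on a neighborhood of $\zeta'$ that does not depend on $w$. This contradicts $e(w')\ge0$. On that neighborhood, all indices of an optimal schedule are good.

\smallskip\noindent\emph{The new system.}
A schedule with only good indices is either a power of some $B_j$, or a cyclic product of words $B_j^mYB_i^f$ with $j>i$ and $m,f\ge1$. Conversely, every such product has only good indices. We therefore put
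\[
Y'=B_i,\qquad X'_{j,m}=B_j^mY\quad(j>i),\qquad\alpha'=-\tau,\qquad\beta'=\tau+A .
\]
The new spans are $mA'-\tau$, and the new pauses are $\tau+A+fA'$. This gives (S1). The two preceding steps give (S3) for $p'$, $\Delta'$ and $\zeta'$.

For (S2), apply~\eqref{eq:local} to a new schedule. The local terms contribute one $\Delta'$ for each new event. It remains to identify $\Gamma^*$. The nodes of $R_i$ and $R'_i$ occur in every old event and contribute nothing. Each of the $W_{i+1}$ nodes of $Q_i$ contributes one gap across each $X'_{j,m}$, of length
\[
\tau+(mA'-\tau)+(\tau+A)=\beta'+A'm .
\]
Finally, a gap of a node of level above $i$ skips an old event exactly when it joins different new events. This proves (S2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(1) Every threshold is a transition. By Lemma~\ref{lem:step} and downward induction on $i$, thresholds of level $i$ lie in $\T^{(r-i)}$. Lemma~\ref{lem:base} now gives $\T^{(r-1)}\ne\emptyset$. The graph is strongly connected and has $O(rW)=O(r^2)$ nodes.

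(2) Each $Q_j$ is always traversed as a whole, so its nodes all have the same gap lengths. Giving its first node rate $W_{j+1}$ and its other nodes rate $0$ therefore preserves every cost polynomial. Now identify those nodes of rate $0$ that have the same distance to the hub. They form a single path of fewer than $W$ nodes. The tours of the two graphs correspond bijectively and have the same cost polynomials, so $\T$ is unchanged. The new graph has at most $a+9r+W=O(r)$ nodes.
\end{proof}

\section{Conclusion and Open Problems}

With rational rates and a common discount factor, the phase diagram of robot routing lies between the finite diagrams of Markov decision processes and a devil's staircase. Its transitions are algebraic, and the largest height on $n$ nodes is $\Theta(n)$.

For unit rates we have only placed the largest height between $\Omega(\sqrt n)$ and $n$. Our construction relies on directed edges, and we do not know whether undirected graphs allow unbounded height. We also do not know the complexity of the problem in Corollary~\ref{cor:robust}, or whether the height of an instance is computable. Finally, the proof of Lemma~\ref{lem:long} assumes that the robot can repeat a loop at will. It is open whether the transitions remain countable when an adversary controls some nodes.

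\appendix
\section*{Appendix}

\section{The Phases of Example~\ref{ex:four}}\label{app:four}

Let $\gamma\le1/2$. The tour $\mathsf{ad}$ costs $\gamma^2>\gamma^3$. A tour $w$ that uses both cycles is a cyclic product of factors $(\mathsf{abc})^k(\mathsf{ad})^j$ with $k,j\ge1$. Counting gaps as in the appendix of~\cite{DGMPS}, such a factor has length $3k+2j$ and contributes
\[
(2j-1)\gamma^2-(2j+2)\gamma^3+2\gamma^{2j+3}+\gamma^{3k+2}
\]
to $|w|(c_w-\gamma^3)$. For $j\ge2$ this is positive. Hence $C$ is the infimum of $\gamma^3$ and the polynomials~\eqref{eq:four}. For $\gamma\le\gamma_\infty$, every tour that visits $\mathsf d$ costs more than $\gamma^3$.

On $(\gamma_\infty,1/2]$, the values~\eqref{eq:four} tend to $\gamma^3$ from below as $k\to\infty$. So $C<\gamma^3$, and minimizing indices exist and are locally bounded. They are zeros of the strictly convex function
\[
k\mapsto\gamma^2(1-4\gamma+2\gamma^3+\gamma^{3k})-(C-\gamma^3)(3k+2),
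\]
which is non-negative on the positive integers. There are therefore at most two of them, and two must be adjacent.

At $\gamma=1/2$ the fraction in~\eqref{eq:four} equals $-1/32$ for $k=1$ and exceeds $-3/128$ for $k\ge2$. So $k=1$ is the minimizer near $1/2$. As $\gamma\downarrow\gamma_\infty$ the minimizers tend to infinity, because each fixed tour through $\mathsf d$ costs more than $\gamma^3$ near $\gamma_\infty$.

Fix $k\ge2$. The set of $\gamma$ with a minimizer below $k$ and the set with a minimizer above $k$ are non-empty, disjoint and closed in $(\gamma_\infty,1/2]$. By connectedness they miss a non-empty open set, on which $k$ is the unique minimizer.

No single tour is optimal on an interval $(\gamma_\infty,\gamma_\infty+\epsilon)$, so every such interval contains a transition. Finally, a deterministic strategy with $B$ memory states eventually repeats a tour of length at most $4B$. None of these finitely many tours is optimal just above $\gamma_\infty$.

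\section{Proof Deferred from Section~\ref{sec:lower}}\label{app:base}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $Y$ be the core cycle read from $h$, and put $X_j=hZ_j$, $A=a$, $\beta=b$, $p=\gamma^a$ and
\[
\Delta=\gamma^b+(a-1)\gamma^{a+b}-(a+b-1)\gamma^a=\gamma^a\bigl(\gamma^{-3}-(2W+4)+(a-1)\gamma^b\bigr).
\]
Property (S1) is immediate. Since $0<(a-1)\gamma^b<1$ on the closure of $I$, the polynomial $\Delta$ has opposite signs at the endpoints of $I$. Let $\zeta\in I$ be a point at which it changes sign. Below, $\gamma\in I$.

A tour that avoids $h$ stays in one $4$-cycle and costs $\gamma^4>p$. Any other tour splits at $h$ into core cycles and other hub-to-hub walks, which we call \emph{trips}. A trip passes through $R_1,R_1',\dots,R_j,R_j',Q_j$ in this order, for some $j$. Let $\ell$ be its length, and let $\nu$ be the number of its visits to nodes already seen on that trip. Each such visit ends a gap of length $4$, and $\ell\le b+\nu$.

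If $\nu=0$ and $\ell=b$, the trip traverses each of its $4$-cycles exactly once in full. The entry node of each cycle then determines the exit node. The available edges force each level to be some $P_i^s$. They also force $P_i^0$ to be followed by $Q_i$, $P_i^1$ by $P_{i+1}^0$, and $P_i^2$ by $P_{i+1}^1$ or $P_{i+1}^2$. So the trip is an excursion.

Assign to a trip the quantity $\chi=\gamma^\ell+\nu\gamma^4-\ell\gamma^a$. There are three cases.
\begin{itemize}
\item For an excursion, $\chi=(\gamma^{-3}-b)\gamma^a>(a-2)\gamma^a$.
\item If $\nu=0$ and $\ell<b$, then $\chi\ge(\gamma^{-4}-b)\gamma^a\ge a\gamma^a$.
\item If $\nu\ge1$, then $\chi\ge(\nu(\gamma^{-W}-1)-b)\gamma^a\ge a\gamma^a$.
\end{itemize}
A tour made only of trips has $|w|(c_w-p)\ge\sum\chi>0$, so it is not optimal.

Now let $w$ contain a core cycle. Call a maximal sequence of consecutive trips a \emph{block}. A block $F$ lengthens one gap of each of the $a-1$ core nodes other than $h$ from $a$ to $a+|F|$. Hence
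\begin{equation}\label{eq:blocks}
|w|(c_w-p)=\sum_{\text{blocks }F}\Bigl(\sum_{\text{trips in }F}\chi-(a-1)\bigl(\gamma^a-\gamma^{a+|F|}\bigr)\Bigr)+\Gamma(w),
\end{equation}
where $\Gamma(w)$ is the cost of the gaps of non-core nodes that join different trips. A block consisting of one excursion contributes $\Delta$, which proves (S2). Every other block has $\sum\chi\ge a\gamma^a$, and so contributes at least $\gamma^a$.

At $\zeta$, all terms of~\eqref{eq:blocks} are non-negative, and $\Gamma(w)>0$ if $w$ has a trip. The optimal tours at $\zeta$ are thus the powers of $Y$, and $C(\zeta)=p(\zeta)$.

Suppose that an optimal tour $w$ at a nearby $\gamma$ has a block that is not a single excursion. Replace this block by $Y^L$ to obtain $w'$. Each gap counted in $\Gamma(w')$ either is counted in $\Gamma(w)$ with the same length, or contains the inserted word. There is at most one gap of the latter kind per node. Therefore
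\[
e(w')\le-\gamma^a+n\gamma^L+(p-C)\,aL .
\]
Choose $L$ with $n\gamma^L<\gamma^a/2$ on $I$. By continuity of $C$, the right-hand side is negative near $\zeta$, which is impossible. So every optimal tour near $\zeta$ is a power of $Y$ or a schedule. This proves (S3).
\end{proof}

\end{document}
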